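# The optimal model size exponent for sure screening in heteroscedastic nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many of $d$ predictors a screening method must keep in order to retain those that enter the mean of a heteroscedastic nonparametric regression. We assume that $\log n\ll\log d=O(n)$, that the mean has boundedly many arguments, and that the design is weakly dependent, as are well conditioned Gaussian designs. For every fixed model with finitely many relevant predictors, the answer in the least favorable such design is $d^{\kappa+o(1)}$. The exponent $\kappa$ is explicit and involves predictors that do not enter the mean. A single ranking attains it without knowledge of the model or of the design, and no smoothness is needed. The upper bound also allows the variance to depend on all $d$ predictors. For independent bounded predictors, normal errors and $\log d\asymp n$, the exponent remains exact for bounded Lipschitz models whose variance is bounded below and has $d^{o(1)}$ arguments. Sharp constants for weak signals are derived in two families of models.

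**Keywords and phrases:** heteroscedasticity, method of types, minimum model size, mutual information, sure screening.

## 1. Introduction

When a regression has far more predictors than observations, the analysis usually starts by discarding most of them. Fan and Lv (2008) [11] formulated the basic requirement for this step: the retained set should contain the active predictors with probability tending to one. Nonparametric methods with this property were given by Fan, Feng and Song (2011) [10], Li, Zhong and Zhu (2012) [16] and Chang, Tang and Wu (2016) [5]. Recently, Chatterjee, Niu and Bhattacharya (2026) [6] analyzed a sequential nearest neighbor method.

Zambom and Akritas (2018) [20] considered a model in which the mean is sparse, the variance is unrestricted, and only the arguments of the mean are sought. They rank predictors by a marginal test statistic. Their guarantee requires each active marginal regression function to have variance of order at least $n^{-\alpha}$, with $\alpha<1/2$. They compare methods by the *minimum model size*, the number of top ranked predictors needed to cover the active ones. They leave open how many predictors should be retained, as well as the theory for predictors without marginal effects.

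These screening guarantees are sufficient conditions. Optimality is understood in other settings. Comminges and Dalalyan (2012) [7] found tight conditions for nonparametric selection over smoothness classes. Jin, Zhang and Zhang (2014) [15] found exact Hamming exponents in Gaussian linear models with a sparse graph of strong correlations. Mutual information thresholds for independent designs go back to Malyutov (see [17]) and were developed by Aksoylar, Atia and Saligrama (2017) [1] and Scarlett and Cevher (2017) [18]. There the response is conditionally independent of all predictors outside the target set, which fails under unrestricted heteroscedasticity.

In this paper we determine the optimal minimum model size up to a factor $d^{o(1)}$, for a weakly dependent design and a mean with boundedly many arguments. Theorem 1 is an upper bound that puts no restriction on the variance function. Theorem 2 is a lower bound for all methods, including joint and iterative ones. Corollary 1 gives the conditions under which they match, and these include every fixed model with finitely many relevant predictors. Predictors that affect only the variance change the answer, because finding them helps to find those in the mean.

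Several ingredients have precedents. The gain from decoding unwanted messages is known for interference channels (Bandemer, El Gamal and Kim, 2015 [2]). For finitely many independent discrete predictors with a known law, the point at which our exponent vanishes corresponds to that theory. Divergences over partitions underlie the multivariate mutual information of Chan et al. (2015) [3], which was linked to population level feature selection in [4]. Our contribution is the whole size exponent for each predictor, and its attainment when the model and the dependence among predictors are unknown and the variance need not be sparse.

Section 2 defines the exponent and states the conditions. Section 3 contains the procedure and the two bounds. Section 4 treats the threshold parameter, and Section 5 computes the exponent for weak signals. Proofs are in the Appendix.

## 2. The model and preliminary results

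We observe $n\ge2$ independent copies of $(Y,\mathbf X)$, where $\mathbf X=(X_1,\dots,X_d)$ and
$$Y=m(\mathbf X_{I_0})+\sigma(\mathbf X)\xi. \tag{1}$$
The error $\xi$ is independent of $\mathbf X$, with mean 0 and variance 1. All objects may depend on $n$, but $d_0=|I_0|$ is bounded. Put
$$\gamma=n/\log d .$$
We write KL for Kullback–Leibler divergence and MI for mutual information, with natural logarithms.

Let $Z_0=Y$ and $Z_k=X_k$, and let $P_C$ be the law of $(Z_k)_{k\in C}$. For a partition $\mathcal P$ of a set $W\subseteq\{0,\dots,d\}$, define
$$D(\mathcal P)=\mathrm{KL}\Big(P_W\,\Big\|\,\bigotimes_{C\in\mathcal P}P_C\Big)\in[0,\infty].$$
For sets of predictors $T$ and $A$, and $k\in A$, define
$$\kappa(T)=\max_{\mathcal P}\{|\mathcal P|-1-\gamma D(\mathcal P)\},\qquad \kappa_k=\min_{T:\,k\in T\subseteq A}\kappa(T), \tag{2}$$
where $\mathcal P$ ranges over the partitions of $\{0\}\cup T$. The one-block partition and the choice $T=\{k\}$ give
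$$0\le\kappa_k\le\{1-\gamma\,\mathrm{MI}(X_k;Y)\}_+ .$$

To interpret (2), keep the block of $\mathcal P$ that contains $Y$ and replace every other block by unrelated predictors. There are about $d^{|\mathcal P|-1}$ replacements, and each imitates the joint behavior of $(Y,\mathbf X_T)$ with probability at most about $e^{-nD(\mathcal P)}$. Thus $d^{\kappa(T)}$ counts the imitations of $T$. The minimum over $T$ selects the companions that make $X_k$ hardest to imitate. They need not belong to $I_0$.

A *quantizer* $\phi$ divides the line into $B\ge2$ half-open intervals. Its cut points are multiples of $4^{-\lceil\log_2n\rceil}$ in $[-n,n]$. There are at most $(n+1)^5$ such points, and every dyadic rational is eventually among them. A bar over a variable, or a superscript $\phi$ as in $D^\phi$ and $\kappa^\phi$, indicates that each coordinate has been replaced by its interval.

We use the following conditions.

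**C1.** $\log d/\log n\to\infty$ and $\log d=O(n)$.

**C2.** For all fixed $s,c>0$ and large $n$, there is a graph on $\{1,\dots,d\}$ of maximum degree $d^{o(1)}$ with the following property. If $S,S'$ are disjoint, no edge joins them and $|S|+|S'|\le s$, then $P_{S\cup S'}$ is within total variation distance $n^{-c}$ of $P_S\otimes P_{S'}$.

**C3.** $|A|$ is bounded. For each $\varepsilon>0$ there are quantizers $\phi=\phi_n$ with boundedly many intervals such that, for large $n$,
$$\gamma D^\phi(\mathcal P)\ge\min\{\gamma D(\mathcal P),|A|\}-\varepsilon$$
for all $T\subseteq A$ and all partitions $\mathcal P$ of $\{0\}\cup T$.

**C4.** $|A|=d^{o(1)}$, the predictors in $A$ are independent, and $\gamma$ is bounded. For some fixed $s\in(0,1]$, the moment $E[\{p(Y\mid \mathbf X_A)/p(Y)\}^s]$ is bounded, where $p$ denotes the conditional or marginal density of $Y$.

Condition C2 concerns the design alone, and the graph is not known to the statistician. Conditions C3 and C4 are alternative regularity conditions on a set $A$.

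**Lemma 1.** *Under C1, condition C2 holds if the predictors form independent blocks of size $d^{o(1)}$. It also holds if they are coordinatewise functions of a Gaussian vector whose correlation matrix satisfies $\lambda_{\max}/\lambda_{\min}=d^{o(1)}$.*

**Lemma 2.** *Assume C1.*

*(i) If $A$ is finite and the law of $(Y,\mathbf X_A)$ does not depend on $n$, then C3 holds.*

*(ii) Suppose that $\gamma$ is bounded, the predictors are independent with values in $[0,1]$, and $\xi$ is normal. Suppose that $m$, $\sigma>0$ and $1/\sigma$ are bounded and that $m,\sigma$ are Lipschitz in each coordinate, all with a common constant free of $n$. Then C3 holds whenever $|A|$ is bounded, and C4 holds whenever $|A|=d^{o(1)}$.*

## 3. The screening procedure and main results

The procedure uses the other predictors as a reference distribution. Let $\phi$ be a quantizer with $B$ intervals and $\mathbf j=(j_1,\dots,j_t)$ an ordered tuple of distinct predictors. Form the contingency table of $(\bar Y,\bar X_{j_1},\dots,\bar X_{j_t})$. Let $N_\phi(\mathbf j)$ be the number of $t$-tuples that produce exactly the same table. Define
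$$U_k=\min_{t,\ \phi,\ \mathbf j\ni k}(n+1)^{6B^{t+1}}N_\phi(\mathbf j),\qquad \hat I_r=\{k:U_k\le r\}. \tag{3}$$
A predictor is therefore retained when it belongs to a tuple whose table is rare.

**Lemma 3.** *For every data set and every $r>0$, $|\hat I_r|\le r$.*

In particular, the minimum model size of this ranking is at most $\max_{k\in I_0}U_k$.

The difficulty in bounding $N_\phi$ is that every predictor may be related to $Y$ through the variance. The next lemma shows that, at the resolution of a table, the response has few neighbors whatever its conditional law may be.

**Lemma 4.** *Assume C1 and C2. Fix $t$, and let $\phi=\phi_n$ have boundedly many intervals. There are a constant $K$ and, for large $n$, a graph on $\{0,\dots,d\}$ of maximum degree $d^{o(1)}$ with the following property. If $|T|=t$ and $\mathcal P$ consists of the connected components of the subgraph induced by $\{0\}\cup T$, then*
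$$P^\phi_{\{0\}\cup T}\le e^{K/n}\bigotimes_{C\in\mathcal P}Q_C$$
*for some probability laws $Q_C$.*

**Theorem 1.** *Assume C1 and C2, with no restriction on the law of $Y$ given $\mathbf X$. Let $T\ni k$ have bounded size and let $\phi=\phi_n$ have boundedly many intervals. Then, for every $\varepsilon>0$,*
$$P\big(U_k\le d^{\kappa^\phi(T)+\varepsilon}\big)\to1. \tag{4}$$
*Consequently, if $A$ satisfies C3, then $P(U_k\le d^{\kappa_k+\varepsilon}\text{ for all }k\in A)\to1$.*

The procedure does not use $A$, so the bound holds for every admissible choice of $A$. The converse applies even to methods that know the model up to the labels of the predictors.

**Theorem 2.** *Assume C1, and let the law of $(Y,\mathbf X_A)$ satisfy C3 or C4. There is a finite family of laws for $(Y,X_1,\dots,X_d)$, indexed by injections $\theta:A\to\{1,\dots,d\}$, with the following properties.*

*(i) Under each law, $(Y,\mathbf X_{\theta(A)})$ has the given distribution. The other predictors are independent of this vector and form independent blocks, each distributed as a subvector of $\mathbf X_A$. In particular, C2 holds.*

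*(ii) Let $\theta$ be uniform on the family, $k\in A$ and $\varepsilon>0$. Every screening method $\hat I$, possibly randomized, with $E|\hat I|\le d^{\kappa_k-\varepsilon}$ satisfies $P(\theta(k)\in\hat I)\to0$.*

*If the predictors in $A$ are i.i.d., then all $d$ predictors are i.i.d. under each law.*

**Corollary 1.** *Consider model (1) under C1 and C2, and let $A$ contain all arguments of $m$ and $\sigma$. Suppose that $A$ satisfies C3, or that $|A|=d^{o(1)}$ and the assumptions of Lemma 2(ii) hold. Put $\kappa=\max_{k\in I_0}\kappa_k$ and fix $\varepsilon>0$. Then $P(I_0\subseteq\hat I_r)\to1$ for $r=d^{\kappa+\varepsilon}$. In the family of Theorem 2, which has the same $m$ and $\sigma$ up to labels, every method of expected size at most $d^{\kappa-\varepsilon}$ retains all active predictors with probability tending to zero.*

**Remark 1.** For an i.i.d. design, both bounds concern the same design. For dependent predictors, $\kappa$ is the minimax exponent over designs that satisfy C2 and share the law of $\mathbf X_A$. A particular design may be easier, and Theorem 1 can then be applied with a larger $A$.

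## 4. The choice of the threshold parameter

By Lemma 3, the threshold $r$ bounds the number of retained predictors with certainty. Corollary 1 identifies the smallest sufficient value as $d^{\kappa+o(1)}$. We now describe when $\kappa$ vanishes. Define
$$c_k=\max_{T:\,k\in T\subseteq A}\ \min_{|\mathcal P|\ge2}\frac{D(\mathcal P)}{|\mathcal P|-1},$$
where $\mathcal P$ partitions $\{0\}\cup T$. The inner minimum is the multivariate mutual information of [3].

**Theorem 3.** *(i) $\kappa_k=0$ if and only if $\log d\le nc_k$.*

*(ii) Suppose that the predictors in $A$ are independent and $\mathrm{MI}(\mathbf X_A;Y)<\infty$. With $\Phi(T)=\gamma\,\mathrm{MI}(\mathbf X_T;Y)-|T|$,*
$$\kappa_k=\max_{T\subseteq A}\Phi(T)-\max_{T:\,k\in T\subseteq A}\Phi(T),\qquad\sum_{k\in A}c_k=\mathrm{MI}(\mathbf X_A;Y).$$

*(iii) Suppose that $A=\{1,\dots,s\}$, that $\mathbf X_A$ is Gaussian with correlations $\varrho^{|j-k|}$, $|\varrho|<1$, and that $\log d\le-\frac n2\log(1-\varrho^2)$. Then $\kappa_k=\{1-\gamma\,\mathrm{MI}(\mathbf X_A;Y)\}_+$ for every $k\in A$.*

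Consider a fixed model with finitely many relevant predictors and $\log d/n\to R\in(0,\infty)$. Sure screening to $d^{o(1)}$ predictors is possible, in the sense of Remark 1, exactly when
$$R\le\min_{k\in I_0}c_k .$$
This signal condition is necessary and sufficient, and it does not require marginal effects.

In part (ii), the thresholds divide the total information among the predictors. This division is the lexicographically optimal base of Fujishige (1980) [12]; see also [4]. Theorems 1 and 2 give it a statistical meaning. For instance, if $Y=m(X_1)+\sigma(X_2)\xi$ with independent predictors, then
$$c_1=\operatorname{median}\big\{\mathrm{MI}(X_1;Y),\ \tfrac12\mathrm{MI}(X_1,X_2;Y),\ \mathrm{MI}(X_1;Y\mid X_2)\big\}.$$
The three values correspond to ignoring the variance predictor, finding both predictors together, and finding the variance predictor first.

Part (iii) covers the seven simulation models of [20], with their coefficients held fixed. There $\varrho=0.8$, and the formula holds whenever $\log d\le0.51n$.

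**Remark 2.** For a fixed model with $R<\min_{k\in I_0}c_k$, a cleaning step in the manner of Wasserman and Roeder (2009) [19] gives exact recovery, with tuning that depends on the model. Suppose that $d_0$ is known, $EY^2<\infty$, and $E\operatorname{Var}(m\mid\mathbf X_{-k})\ge v>0$ for all $k\in I_0$. Hold out a small fixed fraction of the data and screen the rest with $r=d^\eta$.

On the held-out data, minimize squared error over $f(\mathbf X_{\mathbf j})$, where $\mathbf j$ is a $d_0$-tuple from $\hat I_r$. Here $f$ ranges over a finite class of bounded functions, one of which has $E(f-m)^2\le v/3$. Truncate $Y$ and apply Hoeffding's inequality with a union bound. For small $\eta$, all the quantities $E(f^2-2Yf)$ are then estimated within $v/4$ with probability tending to one. The minimizer has excess risk below $v$, so it uses exactly $I_0$.

## 5. Weak signals and the role of the variance

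Let $\log d=o(n)$ and
$$Y=a_n\delta(\mathbf X_{I_0})+\sigma(\mathbf X_V)\xi,\qquad \xi\sim N(0,1),\quad a_n>0. \tag{5}$$
Here $I_0$ and $V$ are fixed disjoint finite sets, and their predictors are independent with fixed laws. The functions $\delta$ and $\sigma$ are fixed, $E\delta^2<\infty$, and $\sigma>0$ almost surely. We take $V$ minimal, so that $\sigma$ is not almost surely a function of a proper subvector of $\mathbf X_V$.

**Theorem 4.** *Consider model (5) under C1 and C2, and let $b\in(0,\infty)$. For $S\subseteq I_0$, define $G(S)$ as follows.*

*(i) If $E\sigma^{-2}<\infty$ and $\gamma a_n^2\to b$, let*
$$G(S)=\tfrac b2\,E(\sigma^{-2})\operatorname{Var}\{E(\delta\mid\mathbf X_S)\}.$$

*(ii) If $\sigma=|X_j|$, where $X_j$ has a bounded density $p$ continuous at 0, and $\gamma a_n\to b$, let*
$$G(S)=2b\,p(0)\int_0^\infty\mathrm{MI}(\mathbf X_S;\delta+u\xi)\,du .$$

*In either case, both conclusions of Corollary 1 hold, the second for a family of laws with property (i) of Theorem 2, when $\kappa_k$ is replaced by*
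$$\max_{S\subseteq I_0}\{G(S)-|S|\}-\max_{S:\,k\in S\subseteq I_0}\{G(S)-|S|\}. \tag{6}$$

For an additive mean with components $m_k$, case (i) gives the sharp boundary
$$\min_{k\in I_0}\operatorname{Var}\{m_k(X_k)\}=\frac{2\log d}{n\,E(\sigma^{-2})}.$$
The effective noise level is the harmonic mean of the variance function, although its arguments are not known in advance. A homoscedastic normal model with the same error variance needs $E(\sigma^2)E(\sigma^{-2})\ge1$ times as many observations. A related gain from auxiliary scale variables in curve estimation was found by Efromovich (2013) [9].

In case (ii) the rate changes. For $Y=a_nX_1+|X_2|\xi$ with standard normal predictors, the identity $\int_0^\infty\frac12\log(1+u^{-2})\,du=\pi/2$ gives the boundary
$$\operatorname{Var}\{E(Y\mid X_1)\}=\frac2\pi\Big(\frac{\log d}n\Big)^2 .$$
This is $o(1/n)$ when $\log d=o(\sqrt n)$.

## 6. Discussion

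Under the conditions of Corollary 1, formula (2) determines how many predictors must be retained. It also shows that optimal screening for the mean can require a search for predictors that have no effect on the mean.

The results have three limitations. First, they determine an exponent, and the factor $d^{o(1)}$ can be large. Second, procedure (3) establishes attainability but is not meant for moderate samples. With $t$ and $B$ bounded it takes time $d^{t+o(1)}$, and we do not know which exponents are attainable in nearly linear time. Third, C2 excludes strong common factors, and the lower bound does not cover variance functions with more than $d^{o(1)}$ arguments.

## Appendix

The letter $K$ denotes constants free of $n$. We use the data processing inequality and the following standard facts.

**F1** ([13]). If a block of $\mathcal P$ is replaced by a partition $\mathcal R$ of that block, then $D(\mathcal P)$ increases by $D(\mathcal R)$. Along refining finite partitions that generate the Borel sets, quantized divergences increase to the full divergence.

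**F2** ([8]). A sample of size $n$ on $J$ cells has at most $(n+1)^J$ possible empirical laws. Under $Q$, the empirical law equals $\tau$ with probability at most $e^{-n\mathrm{KL}(\tau\|Q)}$.

**F3** ([14]). If $W$ has finite variance and $\xi\sim N(0,1)$ is independent of $W$, then $\mathrm{MI}(W;aW+\xi)\le\frac12\log(1+a^2\operatorname{Var}W)$. As $a\to0$, this information equals $\frac12a^2\operatorname{Var}W+o(a^2)$.

If the predictors in $T$ are independent and $\{0\}\cup T'$ is the block containing 0, then
$$D(\mathcal P)=\mathrm{MI}(\mathbf X_T;Y)-\mathrm{MI}(\mathbf X_{T'};Y) \tag{7}$$
whenever these informations are finite. The same identity holds after quantization.

### A.1. Auxiliary lemma

**Lemma 5.** *Assume C1. Let $P$ be a law on a product space with boundedly many coordinates and cells, and let $\mathcal P$ partition the coordinates. Put $L=P/\prod_{C\in\mathcal P}P_C$ and $D=E\log L$. For a sample $z_1,\dots,z_n$ from $P$, let $\hat D$ be the corresponding divergence of the empirical law. Then both $\gamma\hat D$ and $\sum_i\log L(z_i)/\log d$ equal $\gamma D+o_p(1+\gamma D)$.*

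*Proof.* Let $\psi(u)=u\log u-u+1\ge0$. Then $D$ is the expectation of $\psi(L)$ under the product law. Comparing limits at $0$, $1$ and $\infty$ shows that
$$u\log^2u\le K(1+\log_+u)\psi(u).$$
Since $P(z)\le P_C(z_C)\le1$, we have $|\log L(z)|\le K|\log P(z)|$.

It follows that cells with $P(z)\ge n^{-2}$ contribute at most $KD\log n$ to $E\log^2L$. The other cells contribute at most $K/n$. By Chebyshev's inequality,
$$\sum_i\log L(z_i)=nD+O_p\big(1+\sqrt{nD\log n}\big).$$
With $\tau$ the empirical law,
$$\sum_i\log L(z_i)=n\hat D+n\sum_{C\in\mathcal P}\mathrm{KL}(\tau_C\|P_C)-n\,\mathrm{KL}(\tau\|P).$$
The last two terms are $O_p(1)$, because KL is bounded by the chi-square divergence. Divide by $\log d$ and use C1. $\square$

### A.2. Proofs of lemmas and theorems

**Proof of Lemma 1**

In the first case, join predictors in the same block. In the second, join two predictors when the underlying correlation exceeds $\eta=\lambda_{\min}n^{-c}/s$ in absolute value. The rows of the correlation matrix have norm at most $\lambda_{\max}$, so the degree is at most $\lambda_{\max}^2/\eta^2=d^{o(1)}$.

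For $S,S'$ as in C2, the canonical correlations satisfy $\sum\varrho_i^2\le s^2\eta^2/\lambda_{\min}^2=n^{-2c}$. The mutual information $-\frac12\sum\log(1-\varrho_i^2)$ is therefore at most $n^{-2c}$ for large $n$. Pinsker's inequality and data processing give C2. $\square$

**Proof of Lemma 2**

(i) There are finitely many partitions to consider. By F1, one dyadic quantizer captures a fraction $1-\varepsilon/|A|$ of every finite $D(\mathcal P)$. Since $\gamma$ is bounded below, it can also be chosen so that $\gamma D^\phi(\mathcal P)\ge|A|$ whenever $D(\mathcal P)=\infty$.

(ii) We have $p(y\mid\mathbf x_A)\le K$ and $p(y)\le Ke^{-y^2/K}$. The moment in C4 with $s=1/2$ is thus at most $K\int p(y)^{1/2}dy$, which is bounded.

For C3, by (7) it suffices to make
$$\mathrm{MI}(\mathbf X_T;Y)-\mathrm{MI}(\bar{\mathbf X}_T;\bar Y)=\mathrm{MI}(\mathbf X_T;Y\mid\bar{\mathbf X}_T)+\mathrm{MI}(\bar{\mathbf X}_T;Y\mid\bar Y)$$
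uniformly small for bounded $|T|$. Let $\nu_{\mathbf x}$ be the normal law of $Y$ given $\mathbf X=\mathbf x$. Obtain $\mathbf X'$ by replacing each coordinate in $T$ by a fixed point of $[0,1]$ in its interval. By independence, the first term is at most
$$\mathrm{MI}(\mathbf X_T;Y\mid\bar{\mathbf X}_T,\mathbf X_{T^c})\le E\,\mathrm{KL}(\nu_{\mathbf X}\|\nu_{\mathbf X'})\le K|T|^2h^2,$$
where $h$ is the mesh of $\phi$ on $[0,1]$.

With $\nu=N(0,1)$, the second term is at most
$$\mathrm{MI}(\mathbf X;Y\mid\bar Y)\le E\{\mathrm{KL}(\nu_{\mathbf X}\|\nu)-\mathrm{KL}(\nu^\phi_{\mathbf X}\|\nu^\phi)\}.$$
The integrand is a continuous function of $(m,\sigma)$ on a compact set, and it decreases to zero along dyadic refinements. By Dini's theorem the convergence is uniform. $\square$

**Proof of Lemma 3**

For given $t$ and $B$, there are at most $(n+1)^{5B+B^{t+1}}\le(n+1)^{4B^{t+1}}$ pairs consisting of a quantizer and a table. Each pair contributes at most $tr(n+1)^{-6B^{t+1}}$ predictors to $\hat I_r$. Hence
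$$|\hat I_r|\le r\sum_{t\ge1,\,B\ge2}t(n+1)^{-2B^{t+1}}\le r\sum_{t\ge1,\,B\ge2}2^{-t-B}\le r.\qquad\square$$

**Proof of Lemma 4**

Put $\eta=n^{-(t+2)}$. Take the graph of C2 with $s=2t$ and $n^{-c}\le\eta^2/4$, and let $\Delta$ be its maximum degree.

Consider disjoint sets of predictors $S\ne\emptyset$ and $S'$, with no edge between them and $|S|+|S'|\le t$. Call the pair $(S,S')$ *bad* if
$$|E\{(f-Ef)gh\}|>\eta$$
for some cell indicators $f(\bar{\mathbf X}_S)$, $g(\bar{\mathbf X}_{S'})$ and $h(\bar Y)$. Here $g=1$ if $S'$ is empty.

Choose a maximal sequence of bad pairs $(S_l,S_l')$ such that each $S_l$ is disjoint from, and has no edge to, both sets of every earlier pair. Let $u_l=\pm(f_l-Ef_l)g_l$, with the sign chosen so that $E(u_lh_l)>\eta$. For $l'<l$, apply C2 to $S_l$ and $S_l'\cup S_{l'}\cup S_{l'}'$. This gives $|E(u_lu_{l'})|\le\eta^2/2$.

If $J$ pairs of the sequence share the same $h$, summing over them and using the Cauchy–Schwarz inequality gives
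$$J^2\eta^2\le E\Big(\sum u_l\Big)^2\le J+J^2\eta^2/2 .$$
So $J\le2/\eta^2$, and the sequence has length at most $2B/\eta^2$.

Let $H$ consist of the predictors in the sequence and their neighbors. Then $|H|\le2Bt\eta^{-2}(\Delta+1)=d^{o(1)}$ by C1. By maximality, every bad pair has $S\cap H\neq\emptyset$. Add the vertex 0 to the graph and join it to all of $H$.

Let $C_0\ni0,C_1,\dots,C_q$ be the components of $\{0\}\cup T$. No $C_l$ with $l\ge1$ meets $H$, so none is the first member of a bad pair. Splitting off $C_1,\dots,C_q$ in turn gives, for every cell $z$ and $n\ge t$,
$$P^\phi(z)\le\prod_{l=0}^qP^\phi_{C_l}(z_{C_l})+q\eta\le\prod_{l=0}^q\big\{P^\phi_{C_l}(z_{C_l})+n^{-1}\big\}.$$
The last step uses $q\eta\le n^{-(q+1)}$. Each factor has total mass at most $1+B^{t+1}/n$, and normalizing the factors proves the lemma. $\square$

**Proof of Theorem 1**

By passing to subsequences, assume that $t=|T|$ and $B$ are fixed. Take the graph of Lemma 4. For each $t$-tuple, the connected components of the tuple together with vertex 0 define a partition $\mathcal P$ of the positions $\{0,\dots,t\}$.

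At most $d^{|\mathcal P|-1+o(1)}$ tuples give a prescribed $\mathcal P$. Indeed, there are boundedly many rooted spanning forests on the positions with 0 as a root. Each root other than 0 has at most $d$ choices, and each remaining vertex has $d^{o(1)}$ choices given its parent.

Identify a table with its empirical law $\tau$, and let $D_\tau(\mathcal P)$ be the divergence computed under $\tau$. For any laws $Q_C$ we have $\mathrm{KL}(\tau\|\bigotimes Q_C)\ge D_\tau(\mathcal P)$. By Lemma 4 and F2, a tuple with partition $\mathcal P$ therefore produces $\tau$ with probability at most $e^Ke^{-nD_\tau(\mathcal P)}$. The number $N(\tau)$ of tuples that produce $\tau$ satisfies
$$EN(\tau)\le d^{\kappa_\tau+o(1)},\qquad\kappa_\tau=\max_{\mathcal P}\{|\mathcal P|-1-\gamma D_\tau(\mathcal P)\},$$
uniformly in $\tau$.

There are $d^{o(1)}$ tables. By Markov's inequality and a union bound, with probability tending to one $N(\tau)\le d^{\kappa_\tau+\varepsilon/2}$ for all $\tau$ simultaneously.

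Apply this to the table $\hat\tau$ of $T$. Lemma 5 gives
$$\gamma D_{\hat\tau}(\mathcal P)\ge\min\{\gamma D^\phi(\mathcal P),t\}-o_p(1).$$
Since $|\mathcal P|-1\le t$ and $\kappa^\phi(T)\ge0$, it follows that $\kappa_{\hat\tau}\le\kappa^\phi(T)+o_p(1)$. The weight in (3) is $d^{o(1)}$, which proves (4).

Under C3, the same capping argument gives $\kappa^\phi(T)\le\kappa(T)+\varepsilon$ for every $T\subseteq A$. Choose a minimizer in (2) for each $k\in A$. As $\varepsilon$ is arbitrary, the second claim follows. $\square$

**Proof of Theorem 2**

The proof allows $Z_0$ to be a vector of bounded length. This is used for Theorem 4.

*Step 1: the least favorable partition.* Let $\{C_0,\dots,C_q\}$, with $0\in C_0$, attain the maximum that defines $\kappa(A)$. Its divergence is finite because $\kappa(A)\ge0$. For $S\subseteq\{1,\dots,q\}$, put
$$W_S=C_0\cup\bigcup_{l\in S}C_l,\qquad D_S=D\big(\{C_0\}\cup\{C_l:l\in S\}\big).$$
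These blocks form an optimal partition of $W_S$. Otherwise, by F1, a better partition of $W_S$ together with the remaining blocks would improve the partition of $\{0\}\cup A$. Hence
$$|S|-\gamma D_S=\kappa(W_S\setminus\{0\})\ge0. \tag{8}$$
If $k\in C_0$, then $\kappa_k=0$ and (ii) is immediate. Assume therefore that $k\in C_1$.

There is a fixed integer $J$ with $\gamma D_S\le J$ for all $S$. Under C3 this follows from (8). Under C4 it follows from $D_S\le\mathrm{MI}(\mathbf X_A;Y)$ and Jensen's inequality. Thus
$$|S|-\gamma D_S\ge\max(\kappa_k,|S|-J)\qquad\text{whenever }1\in S. \tag{9}$$

*Step 2: the family of laws.* Let $M=\lfloor d/|A|\rfloor$. Give fixed labels to the predictors in $C_0$. For each $l\ge1$, reserve $M$ slots of $|C_l|$ labels. Place $\mathbf X_{C_l}$ in slot $\theta_l$, and fill the other slots with independent draws from $P_{C_l}$. Fill any unused labels with independent copies of a single predictor.

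This proves (i), with the family indexed by $\theta\in\{1,\dots,M\}^q$. If the predictors in $A$ are independent, then $C_1,\dots,C_q$ are singletons by F1. This gives the assertion about i.i.d. designs.

Let $\mathbb Q$ be the law of the sample when all slots are independent of each other and of $Z_{C_0}$. Let $\Lambda(\theta')$ be the likelihood ratio of the placement $\theta'$ with respect to $\mathbb Q$. Let $L_S$ be the density of $P_{W_S}$ with respect to the product of its block marginals, and let $\Lambda_S$ be the product of $L_S$ over the $n$ observations of the true blocks.

*Step 3: concentration.* We claim that for every $\eta>0$ the event
$$\mathcal E=\big\{\Lambda_S\le d^{\gamma D_S+\eta|S|}\text{ for all }S\ne\emptyset\big\}$$
has probability tending to one.

Under C3 it suffices to treat one $S$. By (8) and C3, for any $\eta'>0$ there is a quantizer with $\gamma(D_S-D_S^\phi)\le\eta'$. Put $\Xi=\log(\Lambda_S/\Lambda_S^\phi)$, where $\Lambda_S^\phi$ is the likelihood ratio of the quantized observations. Then $E\Xi\le\eta'\log d$. A change of measure gives $Ee^{-\Xi}\le1$, so $E\Xi_-\le1$. Therefore
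$$P\big(\Xi>\tfrac\eta2\log d\big)\le2\eta'/\eta+o(1).$$
Lemma 5 gives $\log\Lambda_S^\phi\le\{\gamma D_S+o_p(1)\}\log d$. The claim follows because $\eta'$ is arbitrary.

Under C4, write $\ell_T=p(Y\mid\mathbf X_T)/p(Y)$. Jensen's inequality under the product law gives $E\ell_T^s\le E\ell_A^s\le K$. Also $E\ell_T^{-s}\le1$. Each $L_S$ is a ratio of two such variables, so the Cauchy–Schwarz inequality gives $E\exp(\frac s2|\log L_S|)\le K$, uniformly in $S$. Consequently,
$$E\exp\{u(\log L_S-D_S)\}\le e^{Ku^2},\qquad 0<u\le s/4 .$$
Since $\gamma$ is bounded, Chernoff's inequality with a small fixed $u$ bounds the failure probability for $S$ by $d^{-u\eta|S|/2}$. The claim follows from $\sum_{j\ge1}(|A|d^{-u\eta/2})^j\to0$.

*Step 4: the posterior probability of the true slot.* Let $\pi$ be the posterior law of $\theta_1$. Then $\pi(\theta_1)=\Sigma_1/\Sigma$, where
$$\Sigma=M^{-q}\sum_{\theta'}\Lambda(\theta'),\qquad\Sigma_1=M^{-q}\sum_{\theta':\,\theta_1'=\theta_1}\Lambda(\theta').$$
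Since $\Sigma$ is the density of the data with respect to $\mathbb Q$, we have $P(\Sigma<d^{-\eta})\le d^{-\eta}$.

Condition on $\theta$ and on the observations of the true blocks, which determine $\mathcal E$. If $\theta'$ agrees with $\theta$ exactly on $S$, integrating out its other slots shows that $\Lambda(\theta')$ has conditional expectation $\Lambda_S$. There are at most $M^{q-|S|}$ such $\theta'$.

Take $\eta<1/4$, and recall that $|A|=d^{o(1)}$ and $M=d^{1-o(1)}$. On $\mathcal E$, for large $n$, (9) bounds the conditional expectation of $\Sigma_1$ by
$$\sum_{S\ni1}M^{-|S|}\Lambda_S\le\sum_{j\ge1}d^{\,2\eta j-\max(\kappa_k,\,j-J)}\le Kd^{\,2\eta(J+1)-\kappa_k}.$$
For the last step, split the sum at $j=J+1$ and use $\kappa_k\le1$. By Markov's inequality, with probability tending to one,
$$\pi(\theta_1)\le\beta:=d^{(2J+4)\eta-\kappa_k}.$$

A set $\hat I$ contains the label of $k$ for at most $|\hat I|$ values of $\theta_1$. Conditioning on the data and on any randomization gives
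$$P(\theta(k)\in\hat I)\le P\{\pi(\theta_1)>\beta\}+\beta E|\hat I| .$$
This tends to zero if $(2J+4)\eta<\varepsilon$. $\square$

**Proof of Theorem 3**

Part (i) follows directly from (2).

(ii) Put $g(T)=\mathrm{MI}(\mathbf X_T;Y)$. By (7), an optimal partition consists of singletons outside the block of 0. Hence $\kappa(T)=\max_{S\subseteq T}\Phi(S)-\Phi(T)$. Choosing $T$ to maximize $\Phi$ among sets containing $k$ bounds $\kappa_k$ above by the stated expression.

By independence, $g(T\cup\{j\})-g(T)=\mathrm{MI}(X_j;Y,\mathbf X_T)$ for $j\notin T$. This increases with $T$, so $\Phi$ is supermodular. For a global maximizer $T^*$ and any $T\ni k$,
$$\kappa(T)\ge\Phi(T\cap T^*)-\Phi(T)\ge\Phi(T^*)-\Phi(T\cup T^*).$$
Since $k\in T\cup T^*$, the reverse inequality follows.

The function $F(R)=\max_T\{g(T)-R|T|\}$ is piecewise linear. It equals $g(A)$ at 0 and vanishes for large $R$. By supermodularity, its maximizers are closed under unions. Away from the breakpoints they have equal size, so the maximizer is unique. By (i) and the formula just proved, it is $\{k:c_k\ge R\}$. Therefore
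$$g(A)=-\int_0^\infty F'(R)\,dR=\int_0^\infty|\{k:c_k\ge R\}|\,dR=\sum_{k\in A}c_k .$$

(iii) Let $\mathcal R$ partition $A$ into $q$ blocks. Expand the differential entropy of each block in index order and use the Markov property. Each $j>1$ that is first in its block contributes $\mathrm{MI}(X_j;X_{j-1})=-\frac12\log(1-\varrho^2)$ to $D(\mathcal R)$. All other contributions are nonnegative. Thus $\gamma D(\mathcal R)\ge q-1$.

Let $\mathcal P$ partition $\{0\}\cup A$ and induce $\mathcal R$ on $A$. If $\{0\}$ is a block, then $|\mathcal P|=q+1$ and $D(\mathcal P)=D(\mathcal R)+\mathrm{MI}(\mathbf X_A;Y)$. Otherwise $|\mathcal P|=q$ and $D(\mathcal P)\ge D(\mathcal R)$. Hence $\kappa(A)\le\{1-\gamma\,\mathrm{MI}(\mathbf X_A;Y)\}_+$. The partition $\{\{0\},T\}$ shows that every $\kappa(T)$ with $T\neq\emptyset$ is at least this value. $\square$

**Proof of Corollary 1**

The lower bound is Theorem 2, applied to a predictor in $I_0$ with $\kappa_k=\kappa$. Under C3, the upper bound is Theorem 1.

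In the other case, C4 holds and $\gamma\,\mathrm{MI}(\mathbf X_A;Y)\le K$. By the proof of Theorem 3(ii), $\kappa_k$ is attained at a set $T\ni k$ with $\Phi(T)\ge\Phi(\{k\})\ge-1$. Hence $|T|\le K+1$. By Lemma 2(ii), $T$ satisfies C3, and Theorem 1 applies with $T$ in place of $A$. $\square$

**Proof of Theorem 4**

For $S\subseteq I_0$, put $g_n(S)=\mathrm{MI}(\mathbf X_S;Y,\mathbf X_V)=\mathrm{MI}(\mathbf X_S;Y\mid\mathbf X_V)$. We first show that, for each $\varepsilon>0$,
$$\gamma g_n(S)\to G(S),\qquad\liminf_n\gamma g_n^\phi(S)\ge G(S)-\varepsilon \tag{10}$$
for suitable quantizers with boundedly many intervals. Refinement only increases $g_n^\phi$, so one sequence of quantizers then serves all $S$.

Write $i_S(a)=\mathrm{MI}(\mathbf X_S;a\delta+\xi)$, so that $g_n(S)=E\,i_S(a_n/\sigma)$. By F3, $i_S(a)\le\frac12\log(1+a^2\operatorname{Var}\delta)$.

*Case (i).* We have $i_S(a)=\mathrm{MI}(\delta;a\delta+\xi)-\mathrm{MI}(\delta;a\delta+\xi\mid\mathbf X_S)$. By F3 and dominated convergence,
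$$i_S(a)/a^2\to\tfrac12\operatorname{Var}\{E(\delta\mid\mathbf X_S)\}\qquad(a\to0).$$
Dominated convergence over $\sigma$ gives the first part of (10).

Fix a dyadic quantizer. The cell probabilities of $(\bar{\mathbf X}_S,\bar Y,\bar{\mathbf X}_V)$ have support free of the amplitude $a$. They are differentiable at $a=0$ because $E|\delta/\sigma|<\infty$. Their score at 0 is $\zeta_1\zeta_2$, where
$$\zeta_1=E(\delta\mid\bar{\mathbf X}_S),\qquad\zeta_2=E(\xi/\sigma\mid\overline{\sigma\xi},\bar{\mathbf X}_V).$$
These factors are independent and $E\zeta_2=0$. The product of the laws of $\bar{\mathbf X}_S$ and $(\bar Y,\bar{\mathbf X}_V)$ thus has score $(E\zeta_1)\zeta_2$. Expanding the divergence on the finite table gives
$$g_n^\phi(S)=\tfrac12a_n^2\operatorname{Var}(\zeta_1)E\zeta_2^2+o(a_n^2).$$
Along dyadic refinements, $\zeta_1\to E(\delta\mid\mathbf X_S)$ and $\zeta_2\to\xi/\sigma$ in $L^2$ by martingale convergence. This proves (10).

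*Case (ii).* Here $g_n(S)/a_n=\int i_S(1/|u|)\,p(a_nu)\,du$. The logarithmic bound on $i_S(1/|u|)$ is integrable, so dominated convergence gives the first part of (10).

Let $\Gamma$ be a finite set of dyadic points, and let $[\cdot]_\Gamma$ denote the associated quantization. Take the cut points $\Gamma\cup a_n\Gamma$, rounded to the grid. The rounding error is at most $n^{-2}=o(a_n)$. Retaining only the cells of $X_j$ at scale $a_n$ gives
$$\liminf_n\frac{g_n^\phi(S)}{a_n}\ge p(0)\sum_F|F|\;\mathrm{MI}\big([\mathbf X_S]_\Gamma;[\delta+|U_F|\xi]_\Gamma\big).$$
The sum runs over the bounded intervals $F$ of $\Gamma$, with length $|F|$, and $U_F$ is an independent uniform variable on $F$.

Let $\Gamma$ increase to the set of all dyadic rationals. For $u\ne0$, the interval containing $u$ shrinks to $u$. Comparison with each fixed coarser quantizer, followed by F1, shows that the information for this interval has lower limit at least $i_S(1/|u|)$. Fatou's lemma proves (10).

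*Lower bound.* Reveal the labels of $V$. Apply Theorem 2 to the response $(Y,\mathbf X_V)$, with $A=I_0$ and the remaining $d-|V|$ labels. Condition C3 follows from (7) and (10). By Theorem 3(ii), the resulting exponent converges to (6).

*Upper bound.* Let $S\ni k$ attain the second maximum in (6), and apply (4) with $T=S\cup V$. If a partition separates some $j\in V$ from 0, then (7) and independence give
$$D^\phi(\mathcal P)\ge\mathrm{MI}(\bar X_j;\bar Y,\bar{\mathbf X}_{V\setminus\{j\}}).$$
By minimality of $V$, $\mathrm{MI}(X_j;\sigma\xi,\mathbf X_{V\setminus\{j\}})>0$. After finitely many fixed dyadic cut points are added, the right side above is therefore bounded away from zero as $a_n\to0$. Since $\gamma\to\infty$, such a partition does not attain $\kappa^\phi(T)$ for large $n$.

Every other partition has a block $\{0\}\cup V\cup S'$ with $S'\subseteq S$. It satisfies $|\mathcal P|-1\le|S|-|S'|$ and $D^\phi(\mathcal P)\ge g_n^\phi(S)-g_n(S')$. By (10), $\kappa^\phi(T)$ is at most (6) plus $\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, the proof is complete. $\square$
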